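# Asymptotically Tight Bounds on Online Energy Minimization for Malleable Sporadic Tasks with a Capped Homogeneous Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Goossens, Hettiarachchi and Paolillo compute the least constant frequency $f_{\rm MIN}$ at which implicit-deadline sporadic tasks with work-limited malleable jobs are feasible. We determine how close online frequency scaling can come to the energy of a clairvoyant schedule when the platform is provisioned for that frequency. We assume a fixed number of active cores, a continuous shared frequency $f$, power $f^\alpha$ with $\alpha>1$, and execution requirements revealed on arrival. If $f_{\rm MIN}$ may never be exceeded, the optimal competitive ratio, in the worst case over task systems and core counts, is $\Theta(\max\{\alpha,\frac{\alpha}{\alpha-1}\}^\alpha)$. For cubic power it lies between 27 and 69. If the cap is $(1+\varepsilon)f_{\rm MIN}$, with $0\le\varepsilon\le1$ and $\alpha\ge2$, the $\alpha$-th root of the ratio is $\Lambda\pm O(\log(2+\Lambda))$, where $\Lambda=\alpha(1-\varepsilon^{1/\alpha})$. The lower bounds hold for randomized algorithms, and the upper bounds are deterministic.

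## I. Introduction

The peak frequency of a real-time platform is dictated by the densest arrival pattern that its tasks can produce. Its energy consumption depends on the pattern that actually occurs. Fisher et al. [1] solve the first problem for malleable sporadic tasks on cores that share a clock. They compute the least feasible frequency $f_{\rm MIN}$ and argue by convexity that dynamic voltage and frequency scaling (DVFS) is unnecessary.

That argument applies to the densest pattern. On sparser ones a constant frequency can waste an unbounded factor, even if the clock stops when there is no work. For instance, if only one of $n$ identical tasks on a single core releases a job, running it at $f_{\rm MIN}$ costs $n^{\alpha-1}$ times the optimum.

We ask how much of this waste an online *governor* can remove while keeping both guarantees of [1]: no deadline is missed, and the frequency never exceeds $f_{\rm MIN}$. We also allow a headroom factor $1+\varepsilon$. Let $\rho(\alpha,\varepsilon)$ be the best competitive ratio that can be guaranteed for all task systems and core counts in the model of Section III. Put
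$$\alpha'=\frac{\alpha}{\alpha-1},\qquad \Lambda=\alpha\,(1-\varepsilon^{1/\alpha}).$$
We prove that, for an absolute constant $C$,
$$\max\{\alpha,\alpha'\}^\alpha\le\rho(\alpha,0)\le C\max\{\alpha,\alpha'\}^\alpha\qquad(\alpha>1),\tag{1}$$
$$\Lambda-2\ln(1+\Lambda)-3\le\rho(\alpha,\varepsilon)^{1/\alpha}\le\Lambda+C\qquad(\alpha\ge2,\ 0\le\varepsilon\le1).\tag{2}$$

Thus the unbounded loss can be reduced to a factor that is independent of the tasks, their speedups and the number of cores. Without headroom it cannot be reduced below $\alpha^\alpha$, although the governor knows the task system in advance. Any fixed positive headroom makes the ratio singly exponential in $\alpha$.

## II. Related Work

The task model and its canonical schedule are due to Collette, Cucu and Goossens [2]. Frequency selection was added in [1].

Competitive speed scaling began with Yao, Demers and Shenker [3], on one processor of unbounded speed. Their Average Rate policy (AVR) has ratio at most $2^{\alpha-1}\alpha^\alpha$ and at least $((2-o(1))\alpha)^\alpha/2$ [3], [4]. Their Optimal Available policy (OA) has ratio $\alpha^\alpha$ [3], [5]. Other policies do much better. The BKP policy achieves $2(e\alpha')^\alpha$ [5], and qOA achieves about $6.7$ for $\alpha=3$ [6]. The best published lower bound that we know for arbitrary deterministic policies is $e^{\alpha-1}/\alpha$ [6].

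For sporadic tasks on one core, the DVSST algorithm of Qadi, Goddard and Farritor [7] uses the AVR speed and so respects $f_{\rm MIN}$. It is the closest earlier work. Every finite job set can be generated by some sporadic system, so the lower bound of [4] applies to that speed rule. Competitive results for bounded speed [8], [9] allow jobs to be dropped, while [10], [11] study the peak speed that particular online policies need.

To our knowledge, (1) is the first lower bound of order $\alpha^\alpha$ for *every* governor that respects $f_{\rm MIN}$. Its upper bound improves on AVR by a factor $(2-o(1))^\alpha$ as $\alpha\to\infty$, even on one core.

We borrow several ideas. The profile $x^{-1/\alpha}$ in Theorem 1 is the classical extremal function for Hardy's inequality [12], and it also underlies the bad instances for AVR and OA. Our second governor adds a BKP-like term to an OA-like term. BKP was likewise analyzed with Hardy–Littlewood inequalities [5].

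## III. Models

### A. Parallel Task Model

A task $\tau_i=(e_i,p_i,\Gamma_i)$ has utilization $u_i=e_i/p_i$ and releases jobs at least $p_i$ time units apart. Its speedup vector $\Gamma_i$ is sub-linear and work-limited, as in [1]. Consequently its piecewise-linear interpolation $\gamma_i$ on $[0,m]$ is concave and increasing, with $\gamma_i(0)=0$. The vectors $\gamma_{i,k}=k^s$ with $0<s<1$ satisfy all restrictions of [1].

A job $j$ inherits $p_j$ and $\gamma_j$ from its task $\tau_i$. It has an arrival time $r_j$, a deadline $d_j=r_j+p_j$, a window $I_j=[r_j,d_j)$, a requirement $0<E_j\le e_i$ and a density $\delta_j=E_j/p_j$. Job sequences are finite.

### B. Power/Processor Model

There are $m$ active cores, and $m$ does not change at runtime. A schedule chooses a frequency $f(t)\ge0$ and allocations $k_j(t)\ge0$ with $\sum_jk_j(t)\le m$. Job $j$ progresses at rate $f(t)\gamma_j(k_j(t))$. As in the continuous-time canonical schedule, a fractional allocation stands for time slicing between two adjacent integers.

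The energy of a schedule is $\int f^\alpha\,dt$. We write OPT for the infimum energy of clairvoyant schedules that meet all deadlines.

For a vector $x$ of rates, let $N(x)$ be the least frequency at which some allocation delivers them. The function $N$ is monotone and positively homogeneous. Algorithm 2 of [1] computes it, and $f_{\rm MIN}=N(u_1,\dots,u_n)$. Windows of the same task are disjoint, so at every time $t$,
$$N\big((\delta_j)_{j:\,t\in I_j}\big)\le f_{\rm MIN}.\tag{3}$$

### C. Scheduling Algorithms

**Definition 1 (Safe governor).** A *governor* knows the task system, $m$, $\alpha$ and $\varepsilon$. It learns of each job, including $E_j$, when the job arrives. It is *$\varepsilon$-safe* if on every legal sequence it meets all deadlines and keeps $f(t)\le(1+\varepsilon)f_{\rm MIN}$. Its *competitive ratio* is the supremum over sequences of its energy divided by OPT.

A randomized governor must be safe with probability one and is charged its expected energy. We define $\rho(\alpha,\varepsilon)$ as the supremum, over $m$ and task systems, of the infimum ratio of an $\varepsilon$-safe governor.

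## IV. Cost of a Frequency Cap for Malleable Jobs

In this section every job has its worst-case requirement. The sequences are fixed in advance and the bounds hold with probability one, so randomization does not help.

Call a system *balanced* if $\gamma_{i,1}=1$ and $u_i\le\frac1m\sum_hu_h$ for all $i$. Then $\gamma_i(k)\le k$, with equality for $k\le1$. Hence work is completed at total rate at most $mf$, and $f_{\rm MIN}=\frac1m\sum_iu_i$. The utilization condition holds whenever each task has $m$ copies.

### A. No Headroom

We first show that a safe governor can be forbidden to postpone any work.

**Property 1.** *Consider a balanced system with integer periods, any two of which are equal or coprime. Suppose that arrivals occur at integer times and that tasks of equal period always release together. Under a $0$-safe governor, at every integer time $t$, the unfinished work of the jobs that arrived before $t$ is at most $\sum_{r_j<t}\delta_j(d_j-t)^+$.*

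*Proof.* Let $t_i$ be the maximum of $t$ and the deadlines of the jobs of $\tau_i$ that arrived before $t$. By the Chinese remainder theorem there is $T>\max_it_i$ with $T\equiv t_i\pmod{p_i}$ for all $i$.

Replace the future of the sequence by periodic releases of each $\tau_i$ throughout $[t_i,T)$. This does not affect the governor before $t$. The new jobs need $\sum_iu_i(T-t_i)$ units of work by time $T$. At most $mf_{\rm MIN}(T-t)=\sum_iu_i(T-t)$ units can be completed in $[t,T)$. The backlog at $t$ is therefore at most $\sum_iu_i(t_i-t)$. ∎

**Theorem 1.** *For every $\alpha>1$:*

*(a) $\rho(\alpha,0)\ge\alpha^\alpha$, even when $m$ is any fixed number;*

*(b) $\rho(\alpha,0)\ge(\alpha')^\alpha$.*

*Proof.* Let $p_1<\dots<p_n$ be the first $n$ primes, $p_0=0$ and $\Delta_k=p_k-p_{k-1}$. Let $\varphi=p_k^{-1/\alpha}$ on $[p_{k-1},p_k)$. The prime number theorem gives $p_{k-1}/p_k\to1$, and
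$$S_n:=\int_0^{p_n}\varphi^\alpha=\sum_{k\le n}\Delta_k/p_k\to\infty.$$
Fix a small $\eta>0$.

(a) For each $k$, take $m$ tasks with period $p_k$, requirement $e_k=\Delta_kp_k^{-1/\alpha}$ and speedup exponent $s$. Each task releases one job at time 0. A clairvoyant schedule runs the jobs of period $p_k$ one after another on all cores during $[p_{k-1},p_k)$, at frequency $m^{1-s}\varphi$. So $\mathrm{OPT}\le m^{(1-s)\alpha}S_n$.

Let $G$ equal $G_k=\sum_{i=k}^nu_i$ on $[p_{k-1},p_k)$. Property 1 gives $\int_0^{p_k}f\ge\int_0^{p_k}G$ for every $k$. The function $G^{\alpha-1}$ is a nonnegative combination of the indicators of the intervals $[0,p_k)$. Hence $\int fG^{\alpha-1}\ge\int G^\alpha$, and Hölder's inequality yields $\int f^\alpha\ge\int G^\alpha$.

There is $k_0$, independent of $n$, such that for $k\ge k_0$ and $p_k\le\eta^\alpha p_n$,
$$G_k\ge(1-\eta)\int_{p_k}^{p_n}x^{-1-1/\alpha}\,dx\ge(1-\eta)^2\alpha\,p_k^{-1/\alpha}.$$
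The remaining indices contribute at most $k_0+\eta^{-\alpha}$ to $S_n$. Therefore
$$\int f^\alpha\ge(1-\eta)^{2\alpha}\alpha^\alpha\,(S_n-k_0-\eta^{-\alpha}).$$
Let $n\to\infty$, then $\eta\to0$ and $s\to1$.

(b) Class $k$ now consists of $\nu_k$ tasks with period $p_k$ and requirement $e_k=\int_0^{p_k}\varphi$. Thus $u_k\le1$ and $u_k\sim\alpha'p_k^{-1/\alpha}$. Choose $\nu_n,\dots,\nu_1$ in turn so that $\sum_{i>k}\nu_ie_i\le\eta\nu_ku_k\Delta_k$, and put $m=\sum_k\nu_k$. Add $m$ tasks with $e=p=1$, which makes the system balanced. Give all tasks a speedup exponent $s$ with $m^s\le1+\eta$.

Each task of class $k$ releases one job at time $p_n-p_k$. The added tasks release nothing. Giving every job its own core at frequency $\varphi(p_n-t)$ shows that $\mathrm{OPT}\le S_n$.

By Property 1, the backlog at time $p_n-p_{k-1}$ is at most $\nu_ku_kp_{k-1}+\sum_{i>k}\nu_ie_i$. So class $k$ receives at least $(1-\eta)\nu_ku_k\Delta_k$ units of work in the $\Delta_k$ time units after its arrival. It progresses at total rate at most $(1+\eta)\nu_kf$. These $n$ time intervals are disjoint, so convexity gives
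$$\int f^\alpha\ge\Big(\frac{1-\eta}{1+\eta}\Big)^\alpha\sum_k\Delta_ku_k^\alpha.$$
The last sum is $(1+o(1))(\alpha')^\alpha S_n$. Let $n\to\infty$ and then $\eta\to0$. ∎

### B. An Example

Take one core, $\alpha=3$, and two tasks with $(e,p)=(2,2)$ and $(1,3)$. Then $f_{\rm MIN}=4/3$. If each task releases only one job, at time 0, frequency 1 on $[0,3)$ suffices and costs 3.

A governor must allow for periodic releases, which make 8 units of work due by time 6. It therefore runs at $4/3$ until time 2, and $1/3$ unit of work then remains. Its energy is at least $129/27$, for a ratio of at least $43/27$.

### C. Positive Headroom

Headroom lets a governor recover from a delay over the long horizon of Property 1. The next construction uses a short horizon. We will use two elementary facts: $\Lambda\le\min\{\alpha,\ln(1/\varepsilon)\}$, and the map $L\mapsto\alpha(1-e^{-L/\alpha})$ is increasing and 1-Lipschitz for $L\ge0$.

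**Theorem 2.** *For $\alpha\ge2$ and $0<\varepsilon\le1$, we have $\rho(\alpha,\varepsilon)^{1/\alpha}\ge\Lambda-2\ln(1+\Lambda)-3$, even when $m$ is any fixed number.*

*Proof.* The bound is negative for $\Lambda\le6$, so assume $\Lambda>6$. Put $\sigma=1/(\alpha-1)\le1$ and $n=\lfloor1/(\varepsilon\Lambda)\rfloor\ge2$. Let $J_n=[0,\frac1n)$, and let $J_k=[\frac1{k+1},\frac1k)$ for $k<n$.

For each $k\le n$, take $m$ tasks with period $1/k$, requirement $k^\sigma|J_k|$ and speedup exponent $s$. Then
$$U:=f_{\rm MIN}=\sum_kk^{\sigma+1}|J_k|=\sum_kk^{\sigma\alpha}|J_k|.$$
Each task releases one job at time 0. Running the jobs of period $1/k$ in $J_k$ at frequency $m^{1-s}k^\sigma$ gives $\mathrm{OPT}\le m^{(1-s)\alpha}U$.

Before time $1/n$ this sequence agrees with the periodic one, in which $mU$ units of work are due by time 1. Safety forces
$$\int_0^{1/n}f\ge U-(1+\varepsilon)U(1-1/n)\ge U(1/n-\varepsilon).$$
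The governor's energy is thus at least $U^\alpha(1-n\varepsilon)^\alpha/n$. Letting $s\to1$ gives $\rho^{1/\alpha}\ge(1-1/\Lambda)X^{1-1/\alpha}$, where
$$X=n^{-\sigma}U=1+\sum_{k<n}\frac{(k/n)^\sigma}{k+1}\ge n^{-\sigma}\sum_{k<n}k^{\sigma-1}\ge\frac{1-n^{-\sigma}}{\sigma}\ge\alpha(1-n^{-1/\alpha})-1.$$
Since $n\ge1/(2\varepsilon\Lambda)$, we have $X\ge X_0:=\Lambda-\ln(2\Lambda)-1$. Also $1<X_0\le\Lambda\le\alpha$, so
$$X_0^{1-1/\alpha}\ge X_0\Big(1-\frac{\ln X_0}{\alpha}\Big)\ge X_0-\ln\Lambda.$$
The factor $1-1/\Lambda$ costs at most 1 more, which proves the claim. ∎

## V. Asymptotically Optimal Frequency-Selection Algorithm

We first express the demand of a malleable job by a single number, its size. This already yields a simple governor that is optimal up to a constant factor for $\alpha\le2$. We then choose sizes online, describe a second governor for $\alpha\ge2$, and prove its guarantee.

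### A. Background

For $h\ge0$, let $Mh(t)$ be the supremum of the averages of $h$ over closed intervals containing $t$. Let $M^-h(t)$ be the same supremum over intervals ending at $t$. Write $h^*$ for the nonincreasing rearrangement of $h$, and $\|\cdot\|$ for the $L^\alpha$ norm. We use four known facts.

- **(F1)** $\|Mh\|\le\kappa_\alpha\|h\|$, where $\kappa_\alpha$ is the positive root of $(\alpha-1)x^\alpha-\alpha x^{\alpha-1}=1$ [13]. Substitution shows that $\kappa_\alpha<\frac{\alpha+1}{\alpha-1}$.
- **(F2)** $|\{M^-\mathbf 1_A>x\}|\le|A|/x$ and $|\{M\mathbf 1_A>x\}|\le2|A|/x$, by the sunrise lemma (see [13]).
- **(F3)** $\int h_1h_2\le\int_0^\infty h_1^*h_2^*$ [12].
- **(F4)** Jobs can be preemptively scheduled on one processor of speed $x$ if, for every interval $I$, those with windows inside $I$ have total size at most $x|I|$ [14].

**Definition 2 (Serving profile).** A function $\psi$ *serves* sizes $(b_j)$ if there are functions $\psi_j\ge0$, supported on $I_j$, with $\int\psi_j=b_j$ and $\sum_j\psi_j\le\psi$.

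For the rest of this section, fix a nonempty job sequence and a feasible comparison schedule of finite energy, with frequency $\varphi$ and allocations $k_j$. Let $\bar\varphi_j$ be the average of $\varphi$ over $I_j$, and let $a_j=\frac1m\int_{I_j}\varphi k_j$. Then $\varphi$ serves $(a_j)$, and
$$\delta_j/\gamma_j(m)\le\bar\varphi_j\le M\varphi(t)\qquad(t\in I_j).$$

### B. Feasibility Criterion with Linear Sizes

**Definition 3 (Size at a level).** For $\lambda\ge\delta_j/\gamma_j(m)$, let
$$b_j(\lambda)=\frac{\lambda p_j}{m}\,\gamma_j^{-1}(\delta_j/\lambda).$$

**Property 2.** *(a) If $\lambda\ge\bar\varphi_j$, then $b_j(\lambda)\le a_j$.*

*(b) For any set of jobs, levels $\lambda_j\ge\delta_j/\gamma_j(m)$ and numbers $0\le c_j\le c$,*
$$N\big((c_j\delta_j)_j\big)\le\max\Big\{c\max_j\lambda_j,\ \sum_jc_j\frac{b_j(\lambda_j)}{p_j}\Big\}.$$

*Proof.* (a) The measure $\varphi\,dt/(\lambda p_j)$ has mass at most 1 on $I_j$. Assign the missing mass to the allocation 0. Jensen's inequality gives
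$$\frac{\delta_j}{\lambda}\le\int_{I_j}\gamma_j(k_j)\frac{\varphi\,dt}{\lambda p_j}\le\gamma_j\Big(\frac{ma_j}{\lambda p_j}\Big).$$

(b) Let $f$ be the right-hand side. Give job $j$ exactly $(c_j\lambda_j/f)\,\gamma_j^{-1}(\delta_j/\lambda_j)$ cores. These allocations sum to at most $m$. Since $c_j\lambda_j/f\le1$, concavity gives job $j$ a rate of at least $c_j\delta_j$. ∎

The *dynamic canonical governor* runs every job at rate $\delta_j$ throughout its window. In other words, it reruns the algorithm of [1] on the current jobs at every arrival and deadline. On one core it is AVR.

**Theorem 3.** *For every $\alpha>1$, the dynamic canonical governor is $0$-safe and has competitive ratio at most $\kappa_\alpha^\alpha+\kappa_{\alpha'}^\alpha$.*

*Proof.* Safety follows from (3). Property 2 with $\lambda_j=\bar\varphi_j$ gives $f\le\max\{M\varphi,R\}$, where $R=\sum_j(a_j/p_j)\mathbf 1_{I_j}$. For $h\ge0$,
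$$\int Rh=\sum_j\frac{a_j}{p_j}\int_{I_j}h\le\int\varphi\,Mh,$$
because $\varphi$ serves $(a_j)$. By duality and (F1) in $L^{\alpha'}$, we get $\|R\|\le\kappa_{\alpha'}\|\varphi\|$. Applying (F1) to $M\varphi$ completes the proof. ∎

For $1<\alpha\le2$ this ratio is at most $4(\alpha')^\alpha+9$. Together with Theorem 1, this proves (1) in that range. For large $\alpha$ the lower bound of [4] rules out this governor.

### C. Online Choice of Levels

A governor does not know $\bar\varphi_j$, so it chooses levels by first fit. Fix a parameter $K\ge1$, and process simultaneous arrivals in any order.

**Definition 4 (Level of a job).** On arrival, job $j$ receives the least $\lambda\in\{2^i:i\in\mathbb Z\}$ such that $\lambda\ge\delta_j/\gamma_j(m)$ and the following holds. For every interval $I$, the jobs of level $\lambda$ (counting $j$ as one of them) whose windows lie inside $I$ have total size at most $\lambda|I|/K$. We denote this level by $\lambda_j$ and write $b_j=b_j(\lambda_j)$ and $\beta_j=b_j/p_j$.

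The level exists because high levels are empty and $b_j(\lambda)/\lambda\to0$.

**Property 3.** *The function $\psi=\varphi+2M\varphi/K$ serves $(b_j)$, and $\lambda_j\le2K\,M\psi(t)$ for all $t\in I_j$.*

*Proof.* Jobs with $\lambda_j\ge\bar\varphi_j$ have $b_j\le a_j$, so $\varphi$ serves them. By (F4), the other jobs of level $\lambda$ are served by speed $\lambda/K$ on the union of their windows, where $M\varphi>\lambda$. Summing over the powers of two shows that $2M\varphi/K$ serves all these other jobs.

Now put $\lambda=\lambda_j/2$. If $\lambda<\bar\varphi_j$, then $\lambda\le M\psi(t)$ and we are done. Otherwise level $\lambda$ rejected $j$ because of an overloaded interval $I\supseteq I_j$, and $b_j(\lambda)\le a_j$. By the first paragraph, the load of $I$ is at most $\int_I\psi$. Hence $\lambda|I|/K<\int_I\psi\le|I|\,M\psi(t)$. ∎

### D. Algorithm Description

Put $U=f_{\rm MIN}$ and $\theta=\varepsilon/(1+\varepsilon)$. Each job has a *clock* $V_j$, which starts at $r_j+\theta p_j$ and stops at $d_j$. Advancing the clock at speed $c_j$ means executing the job at rate $(1+\varepsilon)c_j\delta_j$. Since $(1+\varepsilon)(1-\theta)=1$, the job finishes exactly when its clock stops.

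The governor keeps $V_j(t)\ge t$ for every unfinished job. It calls the job *tight* when equality holds. For $t<d$ define
$$z_d(t)=\frac1{d-t}\sum_{r_j\le t}\beta_j\big(\min\{d_j,d\}-V_j(t)\big)^+.$$
This is the average budget needed to keep all present clocks on time until $d$. The governor uses three quantities.

- $Z(t)=\sup_{d>y}z_d(y)$, where $y$ is the last arrival or deadline at or before $t$.
- $\hat v(t)$ is the least power of two that is at least
$$v(t)=\sup_{q>0}\frac1q\sum\{b_j:\ t-q\le r_j\le t,\ p_j\le q\}.$$
- $g(t)=2\max\{\lambda_j:t\in I_j\}$, or $0$ if no window contains $t$.

> **Algorithm 1** (at each time $t$ with unfinished jobs)
>
> 1. If $g(t)>U$, set $c_j=1$ for all unfinished jobs and go to step 4.
> 2. Group the unfinished jobs by clock value. Spend the budget $\min\{U,\,Z(t)+8\hat v(t)\}$ on the groups in increasing clock order, where speed $c_j$ costs $c_j\beta_j$. Each group receives the largest affordable common speed in $[0,2]$.
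> 3. If the tight jobs received a speed below 1, raise it to 1.
> 4. Run at frequency $(1+\varepsilon)f_0(t)$, where $f_0(t)=N((c_j\delta_j)_j)$.

The frequency is zero when no job is unfinished.

The speeds change only finitely often. Between arrivals $v$ is positive and nonincreasing, so the budget is piecewise constant. Groups never split. Between arrivals, deadlines, budget changes, completions and merges of groups, the speeds change at most once, when the first group becomes tight.

### E. Proof of Correctness

**Property 4.** *Algorithm 1 is $\varepsilon$-safe.*

*Proof.* Tight clocks always have speed at least 1, so every job finishes by its deadline. If step 1 applies, then $f_0\le U$ by (3). If step 3 raises a speed, only tight jobs run, at speed 1, and (3) applies again. In the remaining case Property 2(b), with $c=2$, gives $f_0\le\max\{g,\sum_jc_j\beta_j\}\le U$. ∎

To bound the energy, let $\psi_j$ be the functions by which $\psi$ serves $(b_j)$, and define
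$$H(t)=\sup_{\ell>0}\ \sum_{j:\ r_j\le t,\ \theta p_j\le\ell\le p_j}\ \frac1{p_j}\int_t^\infty\psi_j.$$
Let $F=\{g>U\}$ and $F^+=\{M\mathbf 1_F>1/2\}$, so that $F\subseteq F^+$. The jobs counted in $v(t)$ for a given $q$ have their windows in $[t-q,t+q]$. Therefore
$$\hat v\le2v\le4M\psi.\tag{4}$$

The next property is the main step. The coefficient 1 in front of $H$ is what makes the final bound sharp.

**Property 5.** *If $t\notin F^+$ and $y_1\le t<d$, then $\min\{U,z_d(y_1)\}\le H(t)+54\,M\psi(t)$.*

*Proof.* Put $\mu=2M\psi(t)>0$ and $z=z_d$. We may assume $U>8\mu$. The function $z$ is zero before the first arrival, and it is continuous except for upward jumps at arrivals. Let $y^*$ be the first time $y\le y_1$ with $z(y)\ge U-8\mu$, or $y^*=y_1$ if there is none. Then $\min\{U,z(y_1)\}\le z(y^*)+8\mu$, so it suffices to prove
$$z(y^*)\le H(t)+19\mu.\tag{5}$$

For jobs with $r_j\le t$ let $q_j=\max\{p_j,d-r_j\}$. For $y\le t$ put
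$$w(y)=\sup_{q>0}\frac1q\sum\{b_j:\ r_j\le y,\ q_j\le q\}.$$
The function $w$ is nondecreasing and $w\le v$. Also $w\le\mu$, because the jobs counted for $q$ have their windows in $[d-q,d+q]$, and this interval contains $t$ whenever a job is counted.

*Step 1: decrease between arrivals.* Let $P$ be the set of unfinished jobs with $V_j(y)<d$. Apart from finitely many times $y$,
$$(d-y)z'(y)=z(y)-\sum_{j\in P}c_j\beta_j,\qquad z(y)\le\sum_{j\in P}\beta_j.$$
The inequality holds because $V_j(y)\ge y$. It follows that $z'\le0$ on $F$. Outside $F$ the jobs of $P$ are served first, so they either all have speed 2 or use the whole budget. Thus
$$(d-y)z'\le-\min\{z,\ U-z,\ Z+8\hat v-z\}.$$

Before $y^*$ we have $U-z>8\mu\ge8w$. Moreover $z\le Z$ at every arrival or deadline, $Z$ is constant until the next one, and $z'\le0$ while $z\le Z+8\hat v$. Hence $z\le Z$ at all times from the first arrival up to $y^*$. For $y<y^*$ outside $F$ we obtain
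$$(d-y)z'(y)\le-\min\{z(y),8w(y)\}.\tag{6}$$

*Step 2: total decrease.* Let $y_0$ be the last time $y\le y^*$ at which the left limit of $z$ is at most $8\mu$. Put $h(y)=w(y)/(d-y)$ and $Q=\int_{y_0}^{y^*}h$. On $(y_0,y^*)\setminus F$, inequality (6) gives $z'\le-8h$.

Redefine $h$ to be the constant $h(y^*)$ on $[y^*,t]$. It is then nondecreasing on $[y_0,t]$, with integral at most $Q+\mu$. Since $t\notin F^+$, the set $F$ occupies at most half of every interval $[y,t]$. So $F$ carries at most half of this integral, and $z$ decreases between arrivals by a total of at least $4Q-4\mu$. Writing $\zeta_j$ for the jump caused by job $j$, we get
$$z(y^*)\le12\mu-4Q+\sum_{y_0\le r_j\le y^*}\zeta_j.\tag{7}$$
Here
$$\zeta_j=\beta_j\frac{(\min\{d_j,d\}-r_j-\theta p_j)^+}{d-r_j}\le\frac{b_j}{q_j},$$
and $\zeta_j=0$ unless $r_j<d-\theta p_j$.

*Step 3: total of the jumps.* For $i\ge0$ let $\mu_i=2^{-i}\mu$ and
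$$T_i=\{y\in[y_0,y^*]:\ \mu_i/2<w(y)\le\mu_i\}.$$
These disjoint intervals cover all times in $[y_0,y^*]$ by which some job has arrived. For nonempty $T_i$, let $\ell_i$ and $L_i$ be the infimum and supremum of $d-y$ over $T_i$. By the definition of $Q$,
$$\sum_i\mu_i\ln(L_i/\ell_i)\le2Q.\tag{8}$$

Consider any jobs that have all arrived by some time in $T_i$ and satisfy $q_j\in[q',q'']$. The identity $1/q_j=1/q''+\int_{q_j}^{q''}q^{-2}dq$ and the bound $w\le\mu_i$ give
$$\sum_jb_j/q_j\le\mu_i\big(1+\ln(q''/q')\big).\tag{9}$$

Put $\ell=d-y^*$. We divide the jobs in (7) that have $\zeta_j>0$ into three classes.

- *Jobs that arrive in $T_i$ and have $q_j\le2^iL_i$.* They also have $q_j\ge\ell_i$. By (9) they contribute at most $\mu_i(1+i\ln2+\ln(L_i/\ell_i))$ for each $i$. Every other job that arrives in $T_i$ has $q_j=p_j>2^iL_i\ge\ell$.

- *Other jobs with $\theta p_j>\ell$.* The time $d-\theta p_j$ lies in $(r_j,y^*)$. Group these jobs by the interval $T_i$ that contains this time. The jobs of one group have all arrived by a time in $T_i$, and they have $q_j\in[\ell_i/\theta,L_i/\theta]$. By (9) the group contributes at most $\mu_i(1+\ln(L_i/\ell_i))$.

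- *Other jobs with $\theta p_j\le\ell$.* Split $b_j=\int_{-\infty}^t\psi_j+\int_t^\infty\psi_j$. The second parts contribute at most $H(t)$ in total. For the jobs that arrive in $T_i$, the first parts sum to at most $\int_{d-L_i}^t\psi\le L_i\mu/2$. As $p_j>2^iL_i$, these parts contribute at most $\mu_i/2$.

Adding the three classes and using (8),
$$\sum_j\zeta_j\le H(t)+4Q+\mu\sum_{i\ge0}2^{-i}\Big(\frac52+i\ln2\Big)\le H(t)+4Q+7\mu.$$
Together with (7), this proves (5). ∎

**Property 6.** $\|H\|\le\big(\alpha'+\alpha(1-\theta^{1/\alpha})\big)\|\psi\|$.

*Proof.* Let $A$ be a set of finite measure $a>0$. First suppose $\theta>0$, and put $\xi=\psi^*(a/\theta)$. Split each $\psi_j$ into $\psi_j^{(1)}=\psi_j\min\{1,\xi/\psi\}$ and a remainder $\psi_j^{(2)}$. The first parts sum to at most $\xi$, and the remainders sum to at most $(\psi-\xi)^+$.

Suppose job $j$ is counted in $H(t)$ with parameter $\ell$, and $t+x\in I_j$ with $x>0$. Then $\max\{\ell,x\}\le p_j\le\ell/\theta$. So the first parts contribute to $H(t)$ at most
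$$\xi\int_0^{\ell/\theta}\frac{dx}{\max\{\ell,x\}}=\xi\big(1+\ln(1/\theta)\big).$$
Their contribution to $\int_AH$ is therefore at most $\xi\int_0^{a/\theta}\min\{1,a/x\}\,dx$.

The remainders contribute to $\int_AH$ at most
$$\sum_j\int\psi_j^{(2)}(y)\frac{|A\cap[r_j,y]|}{p_j}\,dy\le\int(\psi-\xi)^+\,M^-\mathbf 1_A\le\int_0^{a/\theta}(\psi^*(x)-\xi)\min\{1,a/x\}\,dx.$$
The last step uses (F2) and (F3). Adding the two contributions gives
$$\frac1a\int_AH\le\int_0^{1/\theta}\psi^*(ax)\min\{1,1/x\}\,dx.$$
For $\theta=0$ the same bound follows with $\xi=0$, no first parts, and $1/\theta=\infty$.

Since $A$ is arbitrary, the right-hand side bounds $H^*(a)$. Minkowski's integral inequality yields
$$\|H\|\le\|\psi\|\int_0^{1/\theta}x^{-1/\alpha}\min\{1,1/x\}\,dx=\big(\alpha'+\alpha(1-\theta^{1/\alpha})\big)\|\psi\|.\qquad∎$$

**Theorem 4.** *Let $\alpha\ge2$ and $0\le\varepsilon\le1$. With $K=(\Lambda+261)/12$, Algorithm 1 is $\varepsilon$-safe and has competitive ratio at most $6(1+\varepsilon)^\alpha(\Lambda+333)^\alpha$.*

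*Proof.* Safety is Property 4. Consider a time $t\notin F^+$ with unfinished jobs, and let $y$ be the last arrival or deadline at or before $t$.

As a function of $d$, the quantity $(d-y)z_d(y)$ vanishes at $d=y$. It is convex between consecutive deadlines of the jobs that have arrived, and constant after the last one. So the supremum defining $Z(t)$ is attained at one of these deadlines, which exceeds $t$. Also, the sum of $\beta_j$ over the tight jobs is at most $z_d(t)$ for $d$ slightly larger than $t$. Property 5 applies to both quantities, and with (4) it gives
$$\min\Big\{U,\sum_jc_j\beta_j\Big\}\le H(t)+86\,M\psi(t).$$
Since $f_0\le U$, Property 2(b) shows that $f_0\le\max\{g,\,H+86M\psi\}$ outside $F^+$. On $F^+$, fact (F2) gives
$$\int_{F^+}f_0^\alpha\le4U^\alpha|F|\le4\|g\|^\alpha.$$

Put $B=\Lambda+261$, and note that $\kappa_\alpha\le3$ and $\alpha'\le2$. Property 3 gives
$$\|g\|\le4K\|M\psi\|\le B\|\psi\|,\qquad\|\psi\|\le(1+72/B)\|\varphi\|.$$
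Since $\theta\ge\varepsilon/2$, we have $\alpha(1-\theta^{1/\alpha})\le\Lambda+\ln2$. Property 6 then gives $\|H+86M\psi\|\le B\|\psi\|$. Therefore
$$\int f_0^\alpha\le6B^\alpha\|\psi\|^\alpha\le6(\Lambda+333)^\alpha\|\varphi\|^\alpha.$$
The actual frequency is $(1+\varepsilon)f_0$, and the comparison schedule was arbitrary. ∎

For $\varepsilon=0$ this ratio is at most $6e^{333}\alpha^\alpha$, which completes (1). In general its $\alpha$-th root is at most $(1+3/\alpha)(1+\varepsilon)(\Lambda+333)$. This is $\Lambda+O(1)$, because $\Lambda\le\alpha$ and $\varepsilon\Lambda\le1/e$. With Theorems 1 and 2, this completes (2).

## VI. Evaluation & Discussion

Our evaluation is analytical. The constants of Theorem 4 are large and have not been optimized, so its role is to establish the correct asymptotics. For exponents of practical size, Theorem 3 gives the better bound.

| $\alpha$ | Lower bound on $\rho(\alpha,0)$ (Theorem 1) | Upper bound (Theorem 3) |
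|---|---|---|
| 1.5 | 5.19 | 10.2 |
| 2 | 4 | 11.7 |
| 3 | 27 | 69 |

Three observations follow.

1. The cap has a real cost for cubic power. On one core, qOA achieves about 6.7 with unbounded speed [6], whereas no governor that respects $f_{\rm MIN}$ can guarantee less than 27 for all task systems.
2. The loss comes from ignorance of future arrivals. The clairvoyant schedules of Section IV themselves stay within $f_{\rm MIN}$, provided $n\ge2$ and, in Theorems 1(a) and 2, $s$ is close to 1.
3. The growth of $\rho(\alpha,0)$ as $\alpha\to1$ is an effect of sharing one clock among many cores. On one core, the function $R$ in the proof of Theorem 3 alone bounds the frequency. The ratio is then at most $(2\alpha-1)^\alpha$, which tends to 1.

## VII. Conclusions

We have determined how far online DVFS can improve on the constant frequency of [1] without a faster platform. With a fixed number of active cores, power $f^\alpha$ and requirements revealed on arrival, the optimal worst-case ratio is $\max\{\alpha,\alpha'\}^\alpha$ up to an absolute constant. For $\alpha\ge2$ and headroom $\varepsilon\le1$, the base of the ratio is $\alpha(1-\varepsilon^{1/\alpha})$ up to an additive logarithmic term. That term, the exact value of $\rho(3,0)$, and the case in which cores can be switched off at runtime are not settled here.
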